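\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\proof}{\noindent{\bf Proof. }}
\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\esum}{+_{\rm e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}
\newcommand{\tos}{\rightrightarrows}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\sc A Short Convergence Proof for the\\ Extended Forward-Backward Algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
Lassonde and Nagesseur proved that their extended forward-backward algorithm converges weakly in average to a zero of the extended sum of two maximal monotone operators. We give a short proof of this theorem, with unchanged hypotheses, starting from the definitions. It uses the parallelogram law and one inequality, obtained by squaring the equation that defines the iteration. As a complement, we show that the hypothesis made on the solution set can be deleted when the step sizes are nonincreasing.

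\medbreak\noindent
\textbf{Keywords:} monotone inclusion, extended sum, $\eps$-enlargement, forward-backward splitting, ergodic convergence.

\medbreak\noindent
\textbf{2020 Mathematics Subject Classification:} 47J25, 47H05, 90C25.

\section{Introduction}

Consider the inclusion
\begin{equation}\label{basic}
0\in Tx
\end{equation}
for a maximal monotone operator $T$ on a real Hilbert space $\Hcal$. If $T=A+B$ with $A$ and $B$ maximal monotone, one may look for a solution by alternating explicit steps for $B$ with implicit steps for $A$. Weak convergence of the averaged iterates of such schemes goes back to Bruck \cite{Bru77}, Lions \cite{Lio78} and Passty \cite{Pas79}.

The pointwise sum is sometimes too small for this purpose. For instance, when a lower semicontinuous convex function $f$ is minimized over a closed convex set $C$ meeting its domain, the operator of interest is $T=\partial(f+\delta_C)$, where $\delta_C$ is the indicator function of $C$. This operator may strictly contain $\partial f+\partial\delta_C$. Revalski and Th\'era \cite{RT02} showed that it always equals the \textit{extended sum} $\partial f\esum\partial\delta_C$.

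Splitting methods for $T=A\esum B$ were studied by Moudafi and Th\'era \cite{MT01}, with two implicit steps. Lassonde and Nagesseur \cite{LN13} then introduced a forward-backward method whose explicit step uses an enlargement of $B$, and proved its weak convergence in average \cite[Theorem 3.1]{LN13}. Their proof is the only one we know of. It combines an inequality of Burachik and Svaiter \cite{BS99} and the Opial-Passty lemma, both quoted, with a chain of twelve numbered estimates.

Our purpose is to give a simpler proof that quotes neither result. The outline remains the classical one of \cite{Pas79,LN13}: the distance from the iterates to each solution converges, and the weak cluster points of the averages are solutions. The simplification comes from three observations.
\begin{itemize}
\item Once the test vectors are subtracted from both sides of the iteration, it is enough to square, as in the usual proof that resolvents are nonexpansive. This gives at once our form of the central estimate \cite[(16)]{LN13}. The increment $x_{n+1}-x_n$ never appears, so there is no need to introduce it by the three-point identity and then eliminate it by Young's inequality.
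\item Two points need only be compared within the \emph{same} enlargement. In that case the Burachik-Svaiter inequality reduces to the parallelogram law.
\item The closures in the hypotheses can be handled by continuity, with the iterate or the cluster point held fixed. They then produce no error terms, and no tolerances depending on the iterates have to be chosen.
\end{itemize}

After the proof, we show in Proposition \ref{mono} that Assumption (H2) of \cite{LN13} is superfluous for nonincreasing step sizes. We have not found this fact in the literature. It plays no part in the proof of the theorem.

\section{Tools}

We identify an operator $B:\Hcal\tos\Hcal$ with its graph and write $\D(B)$ for its domain. The operator is \textit{monotone} if $\la w-b,z-x\ra\ge0$ for all $(x,b),(z,w)\in B$. It is \textit{maximal monotone} if, in addition, it contains every pair $(x,b)$ that satisfies this inequality for all $(z,w)\in B$. For $\eps\ge 0$, its \textit{$\eps$-enlargement} is given by
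\[
B^\eps x:=\{b\in\Hcal : \la w-b,z-x\ra\ge-\eps \mbox{ for all } (z,w)\in B\}.
\]
These sets increase with $\eps$. The \textit{extended sum} \cite{RT02} of two monotone operators is
\[
(A\esum B)(x):=\bigcap_{\eps>0}\overline{A^\eps x+B^\eps x}.
\]

We need only one property of enlargements. It is the equal-parameter case of the inequality of \cite{BS99}, and the argument below is the midpoint case of the computation behind the transportation formula in that paper.

\begin{lemma}\label{mid}
If $B$ is maximal monotone and $(x,b),(x',b')\in B^\eps$, then $\la b-b',x-x'\ra\ge-4\eps$.
\end{lemma}

\proof
Let $(m,c)$ be the midpoint of the two pairs. Some $(z,w)\in B$ satisfies $\la w-c,z-m\ra\le0$: take $(m,c)$ itself if it lies in $B$, and use maximality otherwise. By the parallelogram law,
\[
\la b-b',x-x'\ra=2\la w-b,z-x\ra+2\la w-b',z-x'\ra-4\la w-c,z-m\ra,
\]
and the right-hand side is at least $-4\eps$.
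\cqfd

\section{Convergence of the algorithm}

From now on, $A$, $B$ and $T=A\esum B$ are maximal monotone operators on $\Hcal$, and the solution set $\Scal$ of (\ref{basic}) is nonempty. The closed unit ball is denoted by $B_\Hcal$. Given positive sequences $(\lambda_n)$ and $(\eps_n)$, the algorithm of \cite{LN13} starts from $x_0\in\D(B^{\eps_0})$ and sets
\begin{equation}\label{alg}
x_{n+1}=(I+\lambda_nA)^{-1}(x_n-\lambda_nu_n),\qquad u_n\in B^{\eps_n}x_n .
\end{equation}
In other words,
\begin{equation}\label{step}
x_{n+1}+\lambda_nv_n=x_n-\lambda_nu_n\quad\mbox{for some } v_n\in Ax_{n+1}.
\end{equation}
The averages of the iterates are
\[
\xb_k:=\frac1{\sigma_k}\sum_{n=1}^k\lambda_nx_n,\qquad\mbox{where }\ \sigma_k:=\sum_{n=1}^k\lambda_n .
\]
The domain condition in the next statement serves only to ensure that $u_n$ can be chosen at every step.

\begin{theorem}[Lassonde-Nagesseur]\label{main}
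Suppose that $\D(A)\subset\bigcap_{\eps>0}\D(B^\eps)$ and that
\[
\sum\lambda_n=\infty,\qquad \sum\lambda_n^{4/3}<\infty,\qquad \eps_n=\lambda_n^{1/3}.
\]
Let $(x_n)$ and $(u_n)$ satisfy (\ref{alg}), and suppose that

\smallbreak\noindent
{\rm (H1)} $\sup_n\eps_n\|u_n\|<\infty$;

\smallbreak\noindent
{\rm (H2)} each $x\in\Scal$ admits a constant $M>0$ such that, for all $n$,
\[
0\in\overline{A^{\eps_n}x+\bigl(B^{\eps_n}x\cap(M/\eps_n)B_\Hcal\bigr)}.
\]
Then $(\xb_k)$ converges weakly to an element of $\Scal$.
\end{theorem}

\proof
Note that $\eps_n\to0$, and that $\lambda_n\eps_n$ and $(\lambda_n/\eps_n)^2$ are summable, both being equal to $\lambda_n^{4/3}$.

Let $x\in\Hcal$, $\eps\ge\eps_n$, $a\in A^\eps x$ and $b\in B^\eps x$. Subtracting $x+\lambda_na$ from both sides of (\ref{step}) gives
\[
(x_{n+1}-x)+\lambda_n(v_n-a)=(x_n-x)-\lambda_n(u_n+a).
\]
Take squared norms. On the left, $\la v_n-a,x_{n+1}-x\ra\ge-\eps$ by the definition of $A^\eps$, and we drop $\lambda_n^2\|v_n-a\|^2$. On the right, $\la u_n,x_n-x\ra\ge\la b,x_n-x\ra-4\eps$ by Lemma \ref{mid}. Hence
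\begin{equation}\label{key}
2\lambda_n\bigl(\la a+b,x_n-x\ra-5\eps\bigr)
\le\|x_n-x\|^2-\|x_{n+1}-x\|^2+\lambda_n^2\|u_n+a\|^2 .
\end{equation}

\smallbreak
(i) \textit{For $x\in\Scal$, the sequence $(\|x_n-x\|)$ converges.}
Take $M$ as in (H2), large enough to bound $(\eps_n\|u_n\|)$ as well. Fix $n$ and put $\eps=\eps_n$. By (H2), we may let $a+b\to0$ in (\ref{key}) while keeping $\|b\|\le M/\eps_n$. Since $\|u_n+a\|\le2M/\eps_n+\|a+b\|$, we obtain
\[
\|x_{n+1}-x\|^2\le\|x_n-x\|^2+e_n,\qquad e_n:=10\lambda_n\eps_n+4M^2(\lambda_n/\eps_n)^2 .
\]
As $(e_n)$ is summable, $\|x_n-x\|^2+\sum_{j\ge n}e_j$ is finite and nonincreasing, which proves (i).

\smallbreak
(ii) \textit{If a subsequence of $(\xb_k)$ converges weakly to $p$, then $p\in\Scal$.}
This time fix $x\in\Hcal$, $\eps>0$, $a\in A^\eps x$ and $b\in B^\eps x$. Then (\ref{key}) holds for all but finitely many $n$. Its last term is summable, because $\eps_n\|u_n+a\|$ is bounded, and the squared distances telescope. Thus the partial sums of its left-hand side, which equal
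\[
2\sigma_k\bigl(\la a+b,\xb_k-x\ra-5\eps\bigr),
\]
are bounded above. Since $\sigma_k\to\infty$, it follows that $\la a+b,p-x\ra\le5\eps$. By continuity, $\la y,p-x\ra\le5\eps$ for all $y\in\overline{A^\eps x+B^\eps x}$. As $\eps>0$ is arbitrary, $\la y,x-p\ra\ge0$ for all $(x,y)\in T$, so $0\in Tp$ by maximality.

\smallbreak
(iii) \textit{Conclusion.}
We finish with Opial's argument \cite{Opi67}, applied to averages as in \cite{Pas79}. Since $\Scal\ne\emptyset$, (i) shows that $(\xb_k)$ is bounded, so it suffices to prove that any two weak subsequential limits $p$ and $q$ coincide. Both lie in $\Scal$ by (ii). By (i), $\|x_n-q\|^2-\|x_n-p\|^2$ converges, that is, $\la x_n,p-q\ra$ converges. Since $\sigma_k\to\infty$, the averages $\la\xb_k,p-q\ra$ converge too. Therefore $\la p,p-q\ra=\la q,p-q\ra$, and $p=q$.
\cqfd

\begin{remark}
{\rm
The parameters entered the proof only through the conditions
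\[
\sum\lambda_n=\infty,\qquad\sum\lambda_n\eps_n<\infty,\qquad\sum(\lambda_n/\eps_n)^2<\infty,\qquad\eps_n\to0 .
\]
The proof therefore also covers the extension stated in \cite[Remark 3.3]{LN13}.}
\end{remark}

We turn to the complement announced in the introduction. Assumption (H2) was needed because $u_n$ and $v_n$ are attached to different points. The vectors $v_n$ and $u_{n+1}$, however, are both attached to $x_{n+1}$. This suggests reading the iteration in backward-forward order, an order studied for cocoercive $B$ by Attouch, Peypouquet and Redont \cite{APR18}.

\begin{proposition}\label{mono}
If $(\lambda_n)$ is nonincreasing, Theorem \ref{main} holds without {\rm (H2)}.
\end{proposition}

\proof
Only step (i) used (H2). Let $x\in\Scal$, let $M$ bound $(\eps_n\|u_n\|)$, and put
\[
r_n:=\|x_n-\lambda_nu_n-x\|=\|x_{n+1}+\lambda_nv_n-x\|.
\]
Since $\lambda_n\|u_n\|\le M\eps_n^2\to0$, it suffices to prove that $(r_n)$ converges. We claim that, for some $K>0$ independent of $n$,
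\begin{equation}\label{rec}
r_{n+1}\le\bigl(r_n^2+K\lambda_n^{4/3}\bigr)^{1/2}+K(\eps_n-\eps_{n+1}).
\end{equation}

Suppose first that $\eps_{n+1}\ge\eps_n/2$, so that $\|u_{n+1}\|\le2M/\eps_n$. For $a\in A^{\eps_n}x$ and $b\in B^{\eps_n}x$, the definition of $A^{\eps_n}$ and Lemma \ref{mid} give
\[
\la v_n+u_{n+1}-(a+b),x_{n+1}-x\ra\ge-5\eps_n .
\]
As $0\in Tx$, we may let $a+b\to0$. Consequently,
\begin{align*}
\|x_{n+1}-\lambda_nu_{n+1}-x\|^2
&\le r_n^2-2\lambda_n\la v_n+u_{n+1},x_{n+1}-x\ra+\lambda_n^2\|u_{n+1}\|^2\\
&\le r_n^2+(10+4M^2)\lambda_n^{4/3}.
\end{align*}
The norm on the left differs from $r_{n+1}$ by at most
$(\eps_n^3-\eps_{n+1}^3)\|u_{n+1}\|\le6M\eps_0(\eps_n-\eps_{n+1})$, which proves (\ref{rec}) in this case.

Suppose next that $\eps_{n+1}<\eps_n/2$. The enlargement $A^1x$ is nonempty because $0\in Tx$. Fix $a$ in it, independently of $n$. Then
\[
\|x_{n+1}-x\|^2-2\lambda_n\le\|x_{n+1}-x+\lambda_n(v_n-a)\|^2\le(r_n+\lambda_n\|a\|)^2,
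\]
so $r_{n+1}\le r_n+\eps_n^3\|a\|+\sqrt2\,\eps_n^{3/2}+M\eps_n^2$. The last three terms are $O(\eps_n)$, and $\eps_n<2(\eps_n-\eps_{n+1})$. Thus (\ref{rec}) holds again.

Finally, $((s+t)^2+\alpha)^{1/2}\le(s^2+\alpha)^{1/2}+t$ for $s,t,\alpha\ge0$. By induction on $k\ge n$, (\ref{rec}) therefore yields
\[
r_k\le\Bigl(r_n^2+K\sum_{j=n}^{k-1}\lambda_j^{4/3}\Bigr)^{1/2}+K(\eps_n-\eps_k).
\]
Hence $(r_n)$ is bounded and $\limsup_k r_k\le\liminf_n r_n$.
\cqfd

\end{document}
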